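# Hiding a Single Point – A Short Proof of the Almost No Free Lunch Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Almost No Free Lunch (ANFL) theorem of Droste, Jansen, and Wegener (2000) concerns an arbitrary randomized search heuristic and an arbitrary function $f:\{0,1\}^n\to\{0,\dots,N-1\}$. It provides many functions close to $f$ on which the heuristic fails, including exponentially many that are hardly more complex than $f$. The original proof hides all changes of $f$ in a rarely visited subcube. We show that only the optimum has to be hidden. The whole theorem, under the original conventions ($3$ divides $n$, and handling a function value has unit cost), then follows from one inequality, with a number of hard functions larger by a factor of $2^{n-1}$. For the original number of hard functions, the same inequality lowers the bound on the success probability from $2^{-n/3}$ to $(1+o(1))2^{-2n/3}$, which is asymptotically optimal.

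## 1 Introduction

A search heuristic in black box optimization learns about its objective function only by evaluating it. The No Free Lunch (NFL) theorem of Wolpert and Macready (1997) says that all non-repeating heuristics perform equally well when averaged over all functions between two finite sets. Droste, Jansen, and Wegener (2000) extended it to classes closed under permutations. For this extension a very short argument is already available (see Schumacher, Vose, and Whitley (2001)). The sequence of values seen by a deterministic non-repeating heuristic is a rearrangement of the function table and determines the function. Hence, the heuristic merely permutes the class and has the same average cost as a scan in fixed order. We have nothing to add to this argument.

Our subject is the main result of Droste, Jansen, and Wegener (2000), the ANFL theorem (their Theorem 2). It shows that restricting attention to functions of small complexity does not protect a heuristic from failure. It is presented in the lecture notes of Jansen (2012) and discussed in the survey of McDermott (2019). The simplest earlier proof of the full statement known to us is the original one. It partitions the search space into subcubes, finds one that the heuristic rarely enters when running on $f$, and makes all changes there.

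We proceed in the opposite order. First we change $f$ on an arbitrary set, which the heuristic is welcome to inspect. Then we put an optimum at a point that is rarely queried *on the changed function*.

Planting a value at a rarely queried point is a standard idea. It underlies the lower bound for the needle in a haystack (Droste, Jansen, and Wegener (2006)). Bennett, Bernstein, Brassard, and Vazirani (1997, Corollary 3.4 and Theorem 3.5) use and count single-point changes of arbitrary oracles in a quantum version of older classical arguments. Montañez (2016) bounds the number of targets that one fitness function can favor. The summation of query probabilities, the indistinguishability of runs, and a remark on Markov's inequality all appear in the original ANFL paper, too. Our contribution is the observation that the single-point argument already yields the entire ANFL theorem, including its count of hard functions. The proof does not rely on any of the cited results.

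Section 2 fixes the scenario, and Section 3 contains the proof. In Section 4, we read off sharper bounds and explain why no rarely visited region can provide them. Section 5 draws conclusions.

## 2 The Black Box Scenario

**Scenario 1 (Search with a Query Budget).** *A randomized search heuristic $H$ has to maximize an unknown function $h$ on $\{0,1\}^n$. In each step it queries one point and receives its $h$-value. The choice of the point may depend on the random choices of $H$ and on all earlier queries and answers. By $p_t(h)$ we denote the probability that $H$ queries an optimal point of $h$ within $t$ steps.*

Nothing below changes if repeated queries are not counted as steps.

We keep two conventions that are implicit in the original paper. First, $n$ is a multiple of $3$ in the ANFL theorem; other $n$ are treated in Section 4. Second, handling one function value, in particular writing the constant $N$, has unit cost. If values are charged bit by bit, the overhead $O(n)$ below reads $O(n+\log N)$, in the original construction as well as in ours. This makes no difference for values with $O(n)$ bits.

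## 3 A Short Proof of the ANFL Theorem

For $g:\{0,1\}^n\to\{0,\dots,N-1\}$ and $a\in\{0,1\}^n$ let

$$g_a(x):=\begin{cases}N&\text{if }x=a,\\ g(x)&\text{otherwise.}\end{cases}$$

The only optimal point of $g_a$ is $a$. All our hard functions have this form.

**Theorem 1 (ANFL Theorem).** *Let $n$ be a positive multiple of $3$ and $m=2^{n/3}$. For each randomized search heuristic $H$ and each $f:\{0,1\}^n\to\{0,\dots,N-1\}$, at least $2^{n-1}N^{m-1}$ functions $f^*:\{0,1\}^n\to\{0,\dots,N\}$ differ from $f$ on at most $m$ points and satisfy $p_m(f^*)\le 1/m$. For at least $2^{n-1}$ of them, evaluation time, circuit size, and Kolmogorov complexity exceed those of $f$ by at most $O(n)$, under the cost convention of Section 2.*

**Proof.** Let $g$ have values in $\{0,\dots,N-1\}$. With the same random choices, $H$ makes the same queries on $g$ and on $g_a$ up to and including its first query of $a$. Hence, $p_m(g_a)$ is the probability that $H$, *running on $g$*, queries $a$ within $m$ steps. These steps query at most $m$ points, so

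$$\sum_{a\in\{0,1\}^n}p_m(g_a)\le m. \tag{1}$$

In particular, fewer than $m^2$ of the $m^3$ points $a$ have $p_m(g_a)>1/m$.

Fix any set $S$ of $m-1$ points, and let $g$ range over the $N^{m-1}$ functions with values in $\{0,\dots,N-1\}$ that equal $f$ outside $S$. Since $m\ge2$, for each $g$ at least

$$m^3-(m-1)-(m^2-1)\ \ge\ m^3/2\ =\ 2^{n-1}$$

points $a\notin S$ satisfy $p_m(g_a)\le1/m$. The resulting functions $g_a$ equal $f$ outside the $m$ points of $S\cup\{a\}$. They are pairwise different, since the optimum of $g_a$ determines $a$ and its values on $S$ determine $g$.

The choice $g=f$ contributes at least $2^{n-1}$ of these functions. Each is computed by "if $x=a$ then $N$ else $f(x)$". Storing $a$ and comparing it with $x$ adds $O(n)$ steps, gates, or bits of description. □

The original proof is elementary as well, so we point out exactly what has been saved. Both proofs use the indistinguishability of runs, a sum of query probabilities, and an averaging step. The original one also needs

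- a partition of the search space into subcubes,
- a second family of probabilities, for entering the subcubes, and a union bound relating it to the first, and
- a separate design of simple functions on the chosen subcube.

All three have disappeared, at the price of one sentence showing that the functions are different. The simple functions are just the case $g=f$, and the structure of $\{0,1\}^n$ is used only to write down $a$.

## 4 Sharper Bounds from the Same Inequality

The number $m$ plays three roles in Theorem 1: it is the query budget, the number of changed points, and the inverse of the success bound. We now separate them.

For a budget of $t$ steps, (1) becomes $\sum_a p_t(g_a)\le t$, with the same proof. Let $S$ be any set of $d-1$ points. For each $g$, at most $t/\delta$ of the $2^n-d+1$ points outside $S$ have $p_t(g_a)>\delta$. Moreover, the smallest of these $2^n-d+1$ probabilities is at most $t/(2^n-d+1)$. As before, there are $N^{d-1}$ choices of $g$ equal to $f$ outside $S$, and different pairs $(g,a)$ with $a\notin S$ give different functions. This proves the following result.

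**Theorem 2 (ANFL Theorem with Free Parameters).** *Let $n,t\ge1$ and $1\le d\le2^n$ be integers and $\delta>0$. Let $H$ be a randomized search heuristic and $f:\{0,1\}^n\to\{0,\dots,N-1\}$. Among the functions $f^*:\{0,1\}^n\to\{0,\dots,N\}$ that differ from $f$ on at most $d$ points,*

1. *at least $(2^n-d+1-t/\delta)N^{d-1}$ satisfy $p_t(f^*)\le\delta$, and at least $2^n-d+1-t/\delta$ of these have the form $f_a$,*
2. *at least $N^{d-1}$ satisfy $p_t(f^*)\le t/(2^n-d+1)$.*

The first part covers every $n\ge3$, whether or not $m=2^{n/3}$ is an integer. Choose $t=d=\lfloor m\rfloor$ and $\delta=1/m$. Since $m^3-m^2-m\ge m^3/4$ for $m\ge2$, we obtain at least $2^{n-2}N^{\lfloor m\rfloor-1}$ hard functions, at least $2^{n-2}$ of them of the form $f_a$.

For $3\mid n$ and $t=d=2^{n/3}$, the second part gives the original number $N^{2^{n/3}-1}$ of functions with a success probability of at most $(1+o(1))2^{-2n/3}$. This bound is asymptotically optimal. Indeed, querying the points in uniformly random order achieves $p_t(h)\ge t/2^n$ for every function $h$ and every $t\le2^n$.

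The second part also shows that our argument is not a hidden choice of a rarely visited region. Independent uniform sampling avoids a given set of $d$ points for $t$ steps with probability

$$(1-d/2^n)^t\le\exp(-dt/2^n).$$

For $t=d=2^{2n/3}$, each set of $d$ points is therefore entered with overwhelming probability, so there is no region of this size in which to hide the changes. Nevertheless, Theorem 2 provides $N^{d-1}$ functions with a success probability of at most $(1+o(1))2^{-n/3}$.

Finally, the two applications given by Droste, Jansen, and Wegener (2000) are direct instances of (1). For $g=0$ and $N=1$, the $g_a$ are the needle in a haystack functions. For $g(x)=x_1+\dots+x_n$ and $N=n+1$, they are the trap functions. In either class, with $3\mid n$, a given heuristic has $p_m(g_a)\le2^{-n/3}$ for all but a fraction of at most $2^{-n/3}$ of the functions.

## 5 Conclusions

The ANFL theorem asks for functions that are both numerous and hard, and these properties can be obtained separately. Arbitrary changes on a fixed set make the functions numerous, and one optimum placed afterwards makes them hard. This separation reduces the theorem to the fact that $t$ queries reach at most $t$ points. It also gives the asymptotically best bound on the success probability for the original parameters.
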